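# ORDER-PRESERVING ALLOCATION OF JOBS TO m MACHINES: HOW FAR THE DYNAMIC PROGRAM CAN BE IMPROVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the assignment of $n$ jobs to $m$ identical machines so as to minimize mean flow time, when each machine must serve its jobs in order of arrival. Mehta, Chandrasekaran and Emmons solved the two-machine problem by dynamic programming in $O(n^2)$ steps, and for fixed $m$ their method takes $O(n^m)$ steps. We show that, for every fixed $m\ge4$, every min-plus recurrence for the exact optimum needs $n^{m-2-o(1)}$ steps. Under the Strong Exponential Time Hypothesis, no exact algorithm has an exponent below $m-2$ either. Some improvement is nevertheless possible: for two machines we give an algorithm using $O(n\log n)$ arithmetic operations.

## INTRODUCTION

If jobs may be resequenced freely, mean flow time on identical machines is minimized by sorting, whatever the number of machines [4]. People waiting in line will not accept resequencing. Mehta, Chandrasekaran and Emmons [8] therefore let the scheduler choose the machine for each job, but required each machine to keep the order of arrival. They gave a quadratic algorithm for two machines. Here we ask how the necessary work grows as machines are added.

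As in [8], job 1 is the last arrival, and job $j$ has processing time $t_j$. We assign jobs in the order $1,\dots,n$, and the words "before" and "after" refer to this order. The *height* of a machine is the number of jobs it has received so far. The *position* $k_j$ is the height of the machine of job $j$ just after receiving it. The total flow time, or *cost*, is
$$F=\sum_j t_jk_j .$$
If $f(h)$ is the least cost of reaching the heights $h=(h_1,\dots,h_m)$, then
$$f(h)=\min_{i:\,h_i>0}\{f(h-\mathbf e_i)+h_i\,t_{h_1+\dots+h_m}\},\qquad f(0)=0. \tag{1}$$
This extends the method of [8], and takes $O(n^m)$ steps for fixed $m$.

A *min-plus recurrence* for $n$ jobs is a fixed sequence of steps, each defining a function of $t=(t_1,\dots,t_n)$. Each function is a linear form with arbitrary real coefficients, or the sum or minimum of two earlier functions. The last must equal the optimal cost for all $t\ge0$. Both (1) and the recurrences of [8] are of this kind.

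**THEOREM 1:** Fix $m\ge4$ and $\varepsilon>0$. For all sufficiently large $n$, every min-plus recurrence for $n$ jobs on $m$ machines has at least $n^{m-2-\varepsilon}$ steps.

The Strong Exponential Time Hypothesis (SETH) asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$.

**THEOREM 2:** Assume SETH, and fix $m\ge4$, $\varepsilon>0$ and $C$. No algorithm finds the optimal cost for $n$ jobs with $L$-bit integer times on $m$ machines in time $O(n^{m-2-\varepsilon}L^C)$.

**THEOREM 3:** For two machines, an optimal schedule can be found with $O(n\log n)$ arithmetic operations and comparisons.

The closest later work is that of Bosman, Frascaria, Olver, Sitters and Stougie [2]. They give a constant-factor approximation for the weighted problem. They also give a quasi-polynomial approximation scheme for unit processing times, which is our problem with the order reversed. We know of no earlier lower bound on the exponent for fixed $m$, and of no earlier subquadratic algorithm for two machines.

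Bringmann, Dürr and Węgrzycki [3] prove tight bounds under SETH for several NP-hard problems on $m$ machines, in terms of total processing time. Our problem is polynomial for fixed $m$, and our bounds are in terms of the number of jobs. We use their hardness theorem for vector subset sum, which rests on [1]. The counting in Theorem 1 follows the parse-tree method of Jerrum and Snir [6]. The treatment of recurrences through Minkowski sums is found in [5, 7].

We first prove Theorem 3. We then construct instances whose optimal schedules encode the 0–1 solutions of given equations, and deduce both lower bounds.

## THE ALGORITHM FOR TWO MACHINES

Let $d_j$ be the absolute difference of the two heights after job $j$. Then $k_1+\dots+k_j=(j^2+2j+d_j^2)/4$. Put $\omega_j=t_j-t_{j+1}$, with $t_{n+1}=0$. Summation by parts shows that $4F$ differs by a constant from $\sum_j\omega_jd_j^2$.

For $0\le d\le j$ with $d\equiv j\pmod 2$, let $f_j(d)$ be the least value of the first $j$ terms of this sum, given $d_j=d$. Omitting arguments that are out of range,
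$$f_j(d)=\omega_jd^2+\min\{f_{j-1}(d-1),\,f_{j-1}(d+1)\}.$$
Let $d_j^*$ be the smallest minimizer of $f_j$, and put $\Delta_j(e)=f_j(e+1)-f_j(e-1)$. Since $\omega_j$ may be negative, $f_j$ need not be convex in $d$. It is, however, convex in $d^2$.

**LEMMA 1:** The ratio $\Delta_j(e)/e$ is nondecreasing in $e$.

**PROOF:** This is vacuous for $j\le1$. Assume it for $j-1$. Then $f_{j-1}$ decreases up to $d^*_{j-1}$ and is nondecreasing afterwards. A best predecessor of $d$ is therefore its neighbor in the direction of $d^*_{j-1}$, and
$$\Delta_j(e)=4\omega_je+\begin{cases}\Delta_{j-1}(e+1),&e<d^*_{j-1},\\ 0,&e=d^*_{j-1},\\ \Delta_{j-1}(e-1),&e>d^*_{j-1}.\end{cases}\tag{2}$$
Divide by $e$. In the first case, a negative nondecreasing ratio is multiplied by the positive decreasing factor $1+1/e$. In the third, a nonnegative nondecreasing ratio is multiplied by the nonnegative increasing factor $1-1/e$. Both products are nondecreasing, and zero lies between them. Q.E.D.

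**PROOF OF THEOREM 3:** We use the standard device of storing differences. Keep the pairs $(e,\Delta(e))$, ordered by $e$, in a balanced search tree. An affine map on a subtree is recorded at its root and passed down when that root is visited. Searching, insertion, deletion, and applying a map to an interval then take $O(\log n)$ operations each.

By Lemma 1 the negative differences form an initial interval, so one search finds $d^*_{j-1}$. Formula (2) is carried out as follows.

1. Decrease $e$ by one on that interval, deleting a pair if its $e$ becomes zero. Increase $e$ by one elsewhere.
2. Insert $(d^*_{j-1},0)$ if $d^*_{j-1}>0$.
3. Apply $(e,\Delta)\mapsto(e,\Delta+4\omega_je)$ to all pairs.

Finally, set $d_n=d_n^*$ and trace back using the stored values $d^*_j$. Job $j$ goes to the strictly lower machine exactly when $d_j<d_{j-1}$. Q.E.D.

**EXAMPLE:** The example of [8] has $t=(1001,800,1,3,1000)$, so $\omega=(201,799,-2,-997,1000)$.

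| Stage $j$ | Pairs $(e,\Delta_j(e))$ | $d_j^*$ |
|---|---|---|
| 1 | none | 1 |
| 2 | $(1,3196)$ | 0 |
| 3 | $(2,3180)$ | 1 |
| 4 | $(1,-3988),\ (3,-8784)$ | 4 |
| 5 | $(2,-784),\ (4,16000)$ | 3 |

Tracing back gives $(d_1,\dots,d_5)=(1,2,3,4,3)$. Job 5 is alone on its machine, and $F=3616$, as in [8].

## THE CONSTRUCTION

Fix $r=m-2\ge2$. In this section, constants in $O(\cdot)$ depend only on $r$. Let $K$ and $H$ be positive integers. Given $v_1,\dots,v_K\in\{0,\dots,H\}^r$, $b\in\{0,\dots,KH\}^r$ and $c\in\{0,\dots,K\}$, put
$$\mathcal X=\Big\{x\in\{0,1\}^K:\ \sum_gx_g=c,\ \ \sum_gx_gv_g=b\Big\}.\tag{3}$$

**THEOREM 4:** In time $H\cdot\mathrm{poly}(K,\log H)$ one can construct a number $F^*$ and an instance with $r+2$ machines, $n=O(K^{17}H)$ jobs, and positive integer times of $O(K\log n)$ bits, such that:

(a) The optimal cost is $F^*$ if and only if $\mathcal X$ is nonempty.

(b) In that case, an affine map carries the set of position vectors $(k_1,\dots,k_n)$ of optimal schedules onto $\mathcal X$.

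Two machines are called *selectors* and the other $r$ are called *counters*. The heights of the counters will record a partial sum of the $v_g$. The difficulty is that heights affect the cost of every later job. We overcome it by offering the counters a choice between two blocks of jobs, which differ in number but put the same total time on each counter. The selectors ensure that neither block is taken in part.

Let $q=\max(K,q_0)$, where $q_0$ is a sufficiently large integer depending only on $r$. Put
$$Z=16q^7,\quad M=q^6ZH,\quad N=rM,\quad U=M/q^4,\quad D_0=33q^4N,\quad \eta=q^{-2},\quad\sigma=q^{-3},$$
and $\tau_i=1+\sigma i$ for $1\le i\le r$. Note that $\sigma M=qU$ and $KZH\le U/q$.

### Sending each class to its own counter

**LEMMA 2:** Let the counters have heights $h_1,\dots,h_r$ with $h_i-h_{i+1}=U+O(U/q)$. They are to receive $M_1$ jobs of class 1, then $M_2$ jobs of class 2, and so on, where class $i$ has time $\tau_i$. Suppose $M_1=M+O(\eta M)$ and $M_i=M_1+O(U/q)$. Then putting class $i$ on counter $i$, for every $i$, costs at least 1 less than any other schedule on the counters.

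**PROOF:** Subtracting a constant from all heights, assume $h_i=O(U)$. Let counter $i$ receive $y_{i\ell}$ jobs of class $\ell$, and $y_i$ jobs in all, with total time $W_i$. The cost is
$$C=\sum_i\Big[(h_i+\tfrac12)W_i+\tfrac12\sum_{\ell,k}\tau_{\max(\ell,k)}\,y_{i\ell}\,y_{ik}\Big].\tag{4}$$
For a permutation $p$, let $C_p$ be the cost of putting each class $\ell$ on counter $p(\ell)$. We need only consider schedules with $C<C_{\rm id}+1$.

We first show that such a schedule is close to a permutation. Let $\bar M$ be the mean of the $M_i$, and let $\xi_i=y_i-\bar M$. Let $\mu$ count the pairs of jobs of different classes that share a counter. We have
$$\tau_{\max(\ell,k)}=\tfrac12(\tau_\ell+\tau_k+\sigma|\ell-k|),\qquad W_i=y_i+O(\sigma M),\qquad \sigma^2M^2\le UM.$$
Hence (4) gives
$$C\ge\tfrac12\bar M\sum_iW_i+\tfrac14\|\xi\|^2+\tfrac12\sigma\mu-O(UM),$$
whereas $C_{\rm id}=\frac12\bar M\sum_iW_i+O(UM)$. Thus $\|\xi\|=O(M/q^2)$ and $\mu=O(M^2/q)$.

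Each counter therefore receives $M+O(M/q)$ jobs, all but $O(M/q)$ of them from one class. No class is large enough to do this for two counters. So the schedule arises from some permutation $p$ by moving $e=O(M/q)$ jobs.

For $k\ne\ell$, let $e_{\ell k}$ jobs of class $\ell$ be moved to counter $p(k)$. Let $\chi_k$ be the net number of jobs gained by that counter. Expanding (4),
$$C=C_p+\sum e_{\ell k}A_{\ell k}+\tfrac12\|\chi\|^2+O(\sigma e^2),$$
where
$$A_{\ell k}=\tau_\ell\,(h_{p(k)}-h_{p(\ell)}+M_k-M_\ell)+\sigma\max(k-\ell,0)\,M_k.$$
If $k>\ell$, then $A_{\ell k}\ge\sigma M/2$. If $k<\ell$, then $A_{\ell k}=O(U)$, and $A_{\ell k}\ge U/2$ when $p$ is the identity.

Write $e=e^++e^-$, according as $k>\ell$ or $k<\ell$. From $\sum_kk\chi_k=\sum(k-\ell)e_{\ell k}$ we obtain $e^-=O(e^++\|\chi\|)$. The error term is thus $O(\sigma Me^+/q+\sigma\|\chi\|^2)$, and
$$C\ge C_p+\tfrac14\sigma Me^++\tfrac14\|\chi\|^2+\sum_{k<\ell}e_{\ell k}A_{\ell k}.$$
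If $p$ is the identity, this is at least $C_{\rm id}+eU/2$, which forces $e=0$.

Otherwise the last sum is at least $-O(U)(e^++\|\chi\|)$, so $C\ge C_p-O(U^2)$. The class totals $\tau_\ell M_\ell$ increase in steps of at least $\sigma M/2$, and the heights decrease in steps of at least $U/2$. Undoing the inversions of $p$ gives $C_p\ge C_{\rm id}+qU^2/4$. This contradicts $C<C_{\rm id}+1$. Q.E.D.

### A module with two outcomes

Given $v\in\{0,\dots,H\}^r$, put $a_i=M+Zv_i$. Define two blocks of *short* jobs, each listed in increasing order of class:

- Block 1 has $a_i$ jobs of class $i$, each with time $(1+\eta)\tau_i$.
- Block 2 has $(1+\eta)a_i$ jobs of class $i$, each with time $\tau_i$.

Block $s$ has an even number $N_s=N(1+O(\eta))$ of jobs. Class $i$ has the same total time $w_i$ in both blocks. The sum $W=w_1+\dots+w_r$ is a multiple of $16q^2$.

The *module* for $v$ consists of these blocks and six runs of *long* jobs, in the following order.

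| | Run 1 | Block 1 | Run 2 | Run 3 | Run 4 | Block 2 | Run 5 | Run 6 |
|---|---|---|---|---|---|---|---|---|
| Jobs | $4N$ | $N_1$ | $4N$ | $4N$ | $4N$ | $N_2$ | $4N$ | $66q^2N$ |
| Time of each | $16q^2$ | short | $8q^2$ | $\theta_1q^2$ | $4q^2$ | short | $2q^2$ | $\theta_2q^2$ |

The parameters $\theta_1\in[5,7]$ and $\theta_2\in[\frac12,\frac32]$ remain to be chosen.

Consider starting heights $h=(h_0,h_1,\dots,h_r)$ in which both selectors have height $h_0$, and $h_i-h_{i+1}=U+O(U/q)$ for $1\le i<r$. Fix one such vector $h^\circ$ with
$$D:=h^\circ_r-h^\circ_0=D_0(1+O(1/q)).$$
Call such a vector $h$ *admissible* if $h=h^\circ+O(M/q)$.

**LEMMA 3:** For any $\gamma\in[-1,1]$, one can choose $\theta_1,\theta_2$ so that, from every admissible $h$, the module has schedules of two types $x=0,1$ with these properties.

(a) Type $x$ puts class $i$ of block $x+1$ on counter $i$, and all other jobs on the selectors. The selectors have equal heights at both ends of run 6.

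(b) Type $x$ costs $\kappa+\gamma x+\sum_{i=0}^rw_ih_i$, where $\kappa$ and the $w_i$ depend on neither $x$ nor $h$.

(c) Every other schedule costs at least 1 more than the cheaper type.

**PROOF:** Subtracting $h_0$ from all heights changes all costs equally, so take $h_0=0$.

*Step 1. Long jobs go to the selectors.* Removing a long job from a counter saves at least $q^2D/4$. Inserting it on a selector adds at most $16q^2$ times the number of jobs in the module, which is $O(q^4M)$. The net saving exceeds 1. We may therefore assume that all long jobs are on the selectors.

*Step 2. Elimination of the long jobs.* Let $S$ and $d$ be the sum and the signed difference of the selector heights. A run of jobs of time $t$ leading from $(S,d)$ to $(S',d')$ costs
$$\tfrac t4\big[(S'^2+2S')-(S^2+2S)+d'^2-d^2\big].$$
Suppose the selectors receive $z_s$ jobs of block $s$, with total time $T_s$. Let $\zeta_s$ and $V_s$ be the differences between the two selectors in the number and in the total time of these jobs. Let $d_s$ be the value of $d$ just before block $s$.

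The terms in $S$ add up to a constant plus $G_1z_1+G_2z_2$, where $G_s$ is half the total time of the runs after block $s$:
$$G_2=4q^2N+\theta_2D_0,\qquad G_1=G_2+2q^2N(12+\theta_1).\tag{5}$$
The values of $d^2$ at the ends of runs 2, 3, 5 and 6 have coefficients at least $q^2/8$. The cost of the short jobs depends on $d_s$ only through a term $d_sV_s/2$. With $\alpha_1=8q^2$ and $\alpha_2=2q^2$, the terms involving $d_s$ are therefore
$$\frac{\alpha_s}4\big[2d_s^2-(d_s+\zeta_s)^2\big]+\frac{d_sV_s}2=\frac{\alpha_s}4\Big(d_s-\zeta_s+\frac{V_s}{\alpha_s}\Big)^2-\frac{\alpha_s\zeta_s^2}2+\frac{\zeta_sV_s}2-\frac{V_s^2}{4\alpha_s}.$$
Thus the cost is the sum of six squares with positive coefficients and a quantity that depends only on the assignment of the short jobs:
$$\Psi=\text{const}+\sum_s\big[G_sz_s-\tfrac12\alpha_s\zeta_s^2-DT_s\big]+R.\tag{6}$$
Here $R$ contains the terms $\zeta_sV_s/2-V_s^2/(4\alpha_s)$. It also contains the cost of the short jobs, with counter positions reduced by $D$ and the terms $d_sV_s/2$ removed. Each of the $O(M)$ short jobs then has a position of absolute value $O(M)$. Hence moving one short job changes $R$ by $O(M)$. Also, $R$ does not involve $\theta_1$ or $\theta_2$.

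Call an assignment of short jobs *pure* if each block either lies on a single selector or has class $i$ on counter $i$ for all $i$. Write $\Psi_{u_1u_2}$ for its value, with $u_s=1$ if block $s$ is on a selector and $u_s=0$ otherwise. The choice of selector does not affect this value.

For a pure assignment, all six squares can be made zero. Indeed, the required $d_s=\pm(N_s-W/\alpha_s)$ and $d_s+\zeta_s$ are even integers of absolute value at most $4N$. Each run can change $d$ by any such amount. For a pure assignment, moreover, any nonzero square contributes at least 1.

Define types 0 and 1 to be the schedules with all six squares zero whose short jobs have the pure assignments $01$ and $10$, respectively. This gives (a).

*Step 3. Choice of the parameters.* At $h^\circ$, require
$$\Psi_{10}-\Psi_{01}=\gamma,\qquad\Psi_{11}=\Psi_{00}.\tag{7}$$
By (6), these equations prescribe the sum and difference of the two numbers $G_sN_s-\alpha_sN_s^2/2-DW$. The prescribed values are $O(M^2)$ and do not involve $\theta_1,\theta_2$. The unique solution has
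$$G_s=DW/N_s+\alpha_sN_s/2+O(M).\tag{8}$$
Now $W/N_2=1+O(\sigma)$ and $W/N_1=(1+\eta)W/N_2$. Therefore
$$G_2=D_0(1+O(1/q)),\qquad G_1-G_2=36q^2N(1+O(1/q)).$$
By (5), $\theta_1=6+O(1/q)$ and $\theta_2=1+O(1/q)$, which are in the required ranges.

Both types put total time $w_i$ on counter $i$. Hence they also put the same total time $w_0$ on the two selectors together. With (7), this proves (b).

*Step 4. A selector takes a whole block or none of it.* Each time in block $s$ is within $O(\sigma)$ of $W/N_s$. Substituting (8) in (6) therefore gives
$$\Psi=\text{const}+\sum_s\tfrac12\alpha_s(N_sz_s-\zeta_s^2)+R',$$
where moving one short job changes $R'$ by $O(M+\sigma D)=O(qM)$.

Let $e=\min(z_s,\,N_s-|\zeta_s|)$. Since $|\zeta_s|\le z_s\le N_s$,
$$N_sz_s-\zeta_s^2\ge z_s(N_s-|\zeta_s|)\ge eN_s/2.$$
At most $e$ moves put block $s$ wholly on the counters or wholly on one selector, which makes $N_sz_s-\zeta_s^2$ zero. If $e>0$, these moves lower $\Psi$ by at least $e\,(q^2N_s/2-O(qM))\ge1$. We may therefore assume $e=0$ for both blocks.

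*Step 5. The counters take exactly one block.* The only terms of $\Psi$ that involve both blocks come from block 1 raising the positions of block 2. Thus
$$\Psi_{00}+\Psi_{11}-\Psi_{01}-\Psi_{10}=\sum_{i=1}^ra_iw_i+\tfrac12N_1W\ge M^2.$$
Replacing $h^\circ$ by an admissible $h$ changes each of these four values by $O(M^2/q)$. So by (7), both $\Psi_{00}$ and $\Psi_{11}$ exceed the cost of the cheaper type by at least $M^2/3$.

Suppose both blocks are on the counters in an arbitrary way, with $y_i$ jobs on counter $i$. All their times are $1+O(\eta)$, and the starting heights of the counters agree to within $O(U)$. Their cost is therefore a constant plus $\frac12\sum y_i^2+O(\eta M^2)$. The pure assignment has the $y_i$ equal to within $O(U)$. Hence $\Psi\ge\Psi_{00}-O(\eta M^2)$, which is still too large.

If exactly one block is on the counters, Lemma 2 shows that the pure assignment is better by at least 1 than any other. (For block 1, all times in that lemma are multiplied by $1+\eta$.) This proves (c). Q.E.D.

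### Prescribing the heights

For positive integers $\ell_1,\dots,\ell_m$, let $P(\ell)$ be the list that contains, for each $i$, exactly $\ell_i$ jobs with *label* $\ell_i$ and time $1/\ell_i^2$. The jobs are listed in nondecreasing order of time.

**LEMMA 4:** Starting from empty machines, the final heights of the optimal schedules of $P(\ell)$ are exactly the permutations of $\ell$.

**PROOF:** Suppose a machine receives $y\ge1$ jobs, with labels $\lambda_1,\dots,\lambda_y$. Since their times are nondecreasing, Chebyshev's sum inequality gives
$$\sum_{k=1}^y\frac{2k-1-2\lambda_k}{\lambda_k^2}\ \ge\ \sum_{k=1}^y\frac{y-2\lambda_k}{\lambda_k^2}\ =\ -1+\sum_{k=1}^y\frac{(y-\lambda_k)^2}{y\lambda_k^2}\ \ge\ -1.$$
Equality holds throughout exactly when all the labels equal $y$. An empty machine gives $0$. Summed over the machines, the left side is $2F$ plus a constant. The bound $-m$ is attained precisely when each machine receives $\lambda$ jobs of a single label $\lambda$. Q.E.D.

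### Assembly

**PROOF OF THEOREM 4:** For the moment, start the selectors at height 1 and counter $i$ at height $1+D_0+(r-i)U$. Call these $m$ heights $h^{\rm in}$. List the modules for $v_1,\dots,v_K$ in order.

Let $h^\circ(g)$ be the heights just before module $g$ when all earlier modules have type 0. If their types are instead $x_1,\dots,x_{g-1}$, then counter $i$ is higher by
$$\eta\sum_{f<g}x_f(M+Zv_{fi}),\tag{9}$$
and each selector is lower by half the sum of these $r$ numbers. These displacements are $O(K\eta M)=O(M/q)$. The gaps between counters are $U+O(KZH)=U+O(U/q)$. The modules contain $O(q^3M)$ jobs in all, so $h_r^\circ(g)-h_0^\circ(g)=D_0(1+O(1/q))$. Thus Lemma 3 applies to module $g$, with $h^\circ=h^\circ(g)$, for every choice of earlier types. Call a schedule *regular* if each module has type 0 or 1.

Let $n_0$ be the sum of the starting heights plus the number of jobs in the modules. No module can cost more than $\Gamma=16q^2n_0^2$. Put $\rho=2\Gamma+1$, and multiply the times of module $g$ by $\rho^{K-g}$. In units of $\rho^{K-g}$, all later modules together then cost less than $1/2$.

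By Lemma 3(b) and (9), the cost of a regular schedule is affine in $x$. Choose the parameters $\gamma_K,\dots,\gamma_1$ of Lemma 3 in turn, so that $\gamma_g$ cancels the effect of $x_g$ on later modules. This requires only $|\gamma_g|<1/2$. All regular schedules now have the same cost. Every other schedule costs more, by Lemma 3(c) applied to its first module of neither type.

Define $h^{\rm out}$ from $h^\circ(K+1)$ by using the displacement $\eta(cM+Zb_i)$ in place of (9). These $m$ heights are integers, they sum to $n_0$, and $h^{\rm out}\ge h^{\rm in}$. As at the end of a regular schedule, the counters are in decreasing order and lie above the selectors. Since $KZH<M$, it follows that a regular schedule ends at a permutation of $h^{\rm out}$ if and only if $x\in\mathcal X$.

It remains to enforce the two sets of heights. Let $E=1+\max_ih_i^{\rm out}$. Starting with empty machines, list

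1. $P(h^{\rm in})$, with times multiplied by $\Omega$;
2. the modules;
3. $P(E\mathbf 1-h^{\rm out})$ in reverse order, with times multiplied by $-\Omega$.

Then add $\Omega'$ to every time. Choose $\Omega$ so large that any nonzero cost difference in part 1 or part 3 outweighs the modules. Choose $\Omega'$ so large that all times are positive and a unit change in $\sum k_j$ outweighs everything else. There are $n=mE=O(q^4M)=O(K^{17}H)$ jobs.

An optimal schedule minimizes $\sum k_j$, so it gives each machine $E$ jobs. A job at position $k_j$ is then at position $E+1-k_j$ from the other end. Hence part 3 contributes a constant plus $\Omega$ times the cost of a schedule of $P(E\mathbf 1-h^{\rm out})$.

Parts 1 and 3 can be made optimal simultaneously, because $h^{\rm out}\ge h^{\rm in}$. By Lemma 4, doing so requires of the modules exactly that they lead from a permutation of $h^{\rm in}$ to a permutation of $h^{\rm out}$. Subject to this, they attain the cost of a regular schedule if and only if $\mathcal X\ne\emptyset$. Taking $F^*$ to be the corresponding total proves (a).

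If $\mathcal X\ne\emptyset$, the optimal schedules are regular, and their vectors of types are exactly the members of $\mathcal X$. By Lemma 3(a), the sum of the positions in run 6 of module $g$ is a nonconstant affine function of the selector height at the end of that module. By (9), this height is affine in $x_1,\dots,x_g$, with a nonzero coefficient of $x_g$. Solving this triangular system proves (b).

Finally, the parameters are found by solving (7) once for each module. Each solution multiplies the common denominator by a factor polynomial in $n$. The numbers $\rho^K$, $\Omega$ and $\Omega'$ can be taken to be $n^{O(K)}$. Clearing denominators gives the stated bit length and running time. Q.E.D.

## THE LOWER BOUNDS

**PROOF OF THEOREM 2:** We use Theorem 2.1 of [3]. It concerns the problem of deciding whether some subset of $K$ given vectors in $\mathbb N^r$ sums to a given vector $b$. Under SETH, for every fixed $r\ge1$ and $\delta>0$, this cannot be done in time $2^{o(K)}\|b\|_1^{\,r-\delta}$.

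Put $H=\|b\|_1$ and discard vectors with an entry above $H$. Apply Theorem 4 for each $c=0,\dots,K$. We may assume $\varepsilon\le1$. Since $r=m-2\ge2$, the supposed algorithm would decide the problem in time $H^{r-\varepsilon}\,\mathrm{poly}(K,\log H)$, including the constructions. This is excluded by taking $\delta=\varepsilon/2$. Q.E.D.

For Theorem 1 we need a particular set $\mathcal X$. Fix an integer $\nu\ge2$, let $J=10^\nu$, and let $u_1,\dots,u_J$ be the points of the grid $\{1,\dots,10\}^\nu$. For a large integer $B$, consider the *words* $a\in\{1,\dots,B\}^J$ satisfying
$$\sum_ia_iu_i=\beta.\tag{10}$$
By the pigeonhole principle, we can choose $\beta$ so that there are $\Omega(B^{J-\nu})$ words. (Constants may now depend on $\nu$.) Encode a word as $x(a)=(\mathbf e_{a_1},\dots,\mathbf e_{a_J})$, a vector with $J$ groups of $B$ coordinates. Let $\mathcal X$ be the set of these vectors.

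**LEMMA 5:** Suppose $\operatorname{conv}\mathcal X$ is built in $Q$ steps. Each step produces a point, the Minkowski sum of two earlier polytopes, or the convex hull of their union. Then $Q=\Omega(B^{\nu-1})$.

**PROOF:** For each word $a$, choose a generic linear function that is minimized on $\mathcal X$ at $x(a)$. It has a unique minimizer $y_P(a)$ on each polytope $P$ of the construction.

Let $a$ *mark* the last step. At a marked sum, it marks both operands. At a marked hull, it marks one operand having the same minimizer, and also the link to that operand. By induction from the last step, every marked $P$ satisfies
$$x(a)-y_P(a)+P\subseteq\operatorname{conv}\mathcal X.$$
Two facts follow. A linear function constant on $\mathcal X$ is constant on $P$. And a coordinate that vanishes in $x(a)$ is minimized over $P$ at $y_P(a)$.

Let $c_{Pi}$ be the coordinatewise minimum of $P$ in group $i$. The sum of the coordinates in that group is constant on $P$. Let $\lambda_{Pi}$ be its excess over the sum of the entries of $c_{Pi}$. For every word $a$ marking $P$,
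$$\text{group } i\text{ of }y_P(a)\ =\ c_{Pi}+\lambda_{Pi}\,\mathbf e_{a_i}.\tag{11}$$
The left side of (10) is linear in $x(a)$, so the corresponding linear map is constant on $P$. Hence all words marking $P$ satisfy
$$\sum_i\lambda_{Pi}\,a_iu_i=\beta_P\tag{12}$$
for one vector $\beta_P$.

Call a step or link *common* if more than $B^{J-2\nu+1}$ words mark it. A linear system of rank $k$ has at most $B^{J-k}$ solutions in $\{1,\dots,B\}^J$. So for a common step $P$, the $2\nu$ equations (10) and (12) have rank at most $2\nu-2$. There are then two independent pairs $(\phi,\psi)$ and $(\phi',\psi')$ of linear forms on $\mathbb R^\nu$ with
$$\phi(u_i)+\lambda_{Pi}\psi(u_i)=0=\phi'(u_i)+\lambda_{Pi}\psi'(u_i)\qquad\text{for all } i.$$
The forms $\psi$ and $\psi'$ are independent, because the $u_i$ span $\mathbb R^\nu$. The quadratic $\phi\psi'-\phi'\psi$ vanishes on the grid, and hence identically. Thus $\psi$ divides $\phi$, say $\phi=-\lambda(P)\psi$. A nonzero linear form vanishes on at most a tenth of the grid. We conclude that
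$$\lambda_{Pi}=\lambda(P)\quad\text{for at least nine tenths of the indices } i.$$

Suppose some word marks only common steps and links. We follow $\lambda(P)$ through the steps it marks.

- At a point, $\lambda(P)=0$.
- At a sum, the numbers $\lambda_{Pi}$ add, and so the numbers $\lambda(P)$ add.
- Consider a common link from a hull $P$ to its operand $P'$. By (11), each index with $\lambda_{Pi}\ne\lambda_{P'i}$ fixes the letter $a_i$ of all words marking the link. There are thus at most $2\nu-2\le J/10$ such indices, and so $\lambda(P)=\lambda(P')$.

It follows that $\lambda(P)=0$ at the last step. But that step is common, so at most $2\nu-2$ letters are constant over all words. Every other index has $c_{Pi}=0$ and $\lambda_{Pi}=1$. This gives $\lambda(P)=1$, a contradiction.

Every word therefore marks a step or link that is not common. There are at most $3Q$ steps and links, so $|\mathcal X|\le3Q\,B^{J-2\nu+1}$. Q.E.D.

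**PROOF OF THEOREM 1:** Take $\nu=rp$, where $p$ is a large fixed integer. The set $\mathcal X$ above has $K=JB$ variables. It is defined by (10) and the $J$ equations stating that each group sums to 1.

Impose the implied condition that the variables sum to $c=J$. Each left side in (10) is then at most $10JB$, and each group sum is at most $J$. We may therefore combine equations by treating them as digits, without carries. Combine those of (10), $p$ at a time, in base $10JB+1$. Append the group equations to one of the results in base $J+1$. This puts $\mathcal X$ in the form (3) with $H=O(B^p)$.

Theorem 4 now gives times $t^*>0$ for $O(B^{p+17})$ jobs. Given $n$, choose $B=\Theta(n^{1/(p+17)})$ so that this number is at most $n$. A recurrence with $Q$ steps for $n$ jobs yields one for the smaller number, by setting the times of the highest-numbered jobs to zero.

Each step of the recurrence computes $\min_{y\in P}\langle t,y\rangle$ for a polytope $P$. A linear form corresponds to a point, a sum to a Minkowski sum, and a minimum to the hull of a union. Replace every polytope by the face on which $\langle t^*,\cdot\rangle$ is least. Sums remain sums. A hull becomes the hull of both faces or a copy of one, which we regard as its hull with itself.

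The last function equals the optimal cost in a neighborhood of $t^*$. Its directional derivatives at $t^*$ determine the face. The last face is therefore the convex hull of the optimal position vectors.

Apply the linear part of the map in Theorem 4(b) to every face, and add its constant term at the end. This builds $\operatorname{conv}\mathcal X$ in $Q+2$ steps. By Lemma 5,
$$Q=\Omega(B^{rp-1})=\Omega\big(n^{(rp-1)/(p+17)}\big).$$
For $p$ large enough, the exponent exceeds $m-2-\varepsilon$. Q.E.D.

## CONCLUDING REMARKS

For each fixed $m\ge4$, the best exponent lies between $m-2$ and $m$. This holds unconditionally for min-plus recurrences, and under SETH for general algorithms. We have not closed the remaining gap, and we have no superlinear lower bound for three machines. The lower bounds concern exact optimization only. Theorem 3 shows that, for general algorithms, the exponent $m$ is not always necessary.
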